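# Reducing the duality gap of a centered linear program by a fraction $n^{-1/2+\eta}$ is P-hard

Claude

*Autonomous unpublished manuscript*

**Keywords:** Interior-point algorithm; Full-Newton step; Barrier update parameter; P-completeness

**Abstract.** From a point on the central path of a linear optimization problem with $n$ variables, one full-Newton step removes a fraction $1/\lceil\sqrt n\rceil$ of the duality gap. We prove that, for every fixed $\eta\in(0,1/2)$, removing a fraction $n^{-1/2+\eta}$ is P-hard under log-space reductions. Hence, unless $\mathsf P=\mathsf{NC}$, no feasible primal–dual method with parallelizable iterations can guarantee a barrier update of that order, whatever its search direction. We also show that matrix games and packing problems are P-hard to solve to inverse polynomial accuracy.

## 1. Introduction

We study the linear optimization (LO) problem and its dual,

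$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad \text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. The duality gap of a feasible triple is $c^Tx-b^Ty=x^Ts$. Write $xs$ for the coordinatewise product and $e$ for the all-one vector. When both problems are strictly feasible, each $\mu>0$ determines a unique feasible triple with $xs=\mu e$, called the $\mu$-center. Interior-point methods (IPMs) follow these centers as $\mu$ decreases.

Zhang and Xu [22] rewrite the centering equation as $xs=\mu v$, where $v=\sqrt{xs/\mu}$. This leads to the modified Newton direction

$$A\triangle x=0,\qquad A^T\triangle y+\triangle s=0,\qquad x\triangle s+s\triangle x=\mu v-xs. \tag{1}$$

They prove that full steps preserve the bound $\sigma(x,s;\mu):=\|e-v\|\le1/2$ when $\mu$ is repeatedly multiplied by $1-\theta$, with $\theta=1/(7\sqrt n)$. Other reformulations [5] and kernel functions [3,17] supply many more directions, and their small-update analyses arrive at the same order for $\theta$. We ask whether any direction, however it is derived, allows a larger order.

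If a $\mu$-center is known, then scaling the data and shifting $y$ brings the problem to the form

$$\operatorname{val}(A):=\min\{e^Tx: Ax=Ae,\ x\ge0\},\qquad (x^0,y^0,s^0)=(e,0,e),\qquad \mu^0=1. \tag{2}$$

The initial gap is $n$, and $0\le\operatorname{val}(A)\le n$.

The question needs some restriction on the direction, since one could otherwise step straight to an optimal solution. The directions above are obtained from linear systems and coordinatewise operations. At polynomial precision, these are computable by uniform Boolean circuits of polynomial size and polylogarithmic depth, that is, in the class $\mathsf{NC}$ [4]. This is the only restriction that we impose. A P-hard problem has no such algorithm unless $\mathsf P=\mathsf{NC}$; see [9] for background.

Our main result is that, for each fixed $\eta\in(0,1/2)$, it is P-hard to distinguish

$$\operatorname{val}(A)\le n^{1/2+\eta}\qquad\text{from}\qquad \operatorname{val}(A)\ge n-n^{1/2+\eta},$$

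even when $A$ has entries in $\{0,\pm1\}$. It is likewise P-hard to find a feasible triple with gap at most $(1-n^{-1/2+\eta})n$. A single step along (1) attains the gap $(1-1/\lceil\sqrt n\rceil)n$, so the exponent is sharp unless $\mathsf P=\mathsf{NC}$.

Under the same assumption, no parallelizable feasible method has an iteration bound $(\log n)^{O(1)}\log(n\mu^0/\varepsilon)$. The sharp exponent concerns the progress that can be guaranteed from a $\mu$-center in polylogarithmically many iterations. We do not prove that a whole run needs $\sqrt n$ iterations.

The lower bounds for IPMs in [1,6,12,20] are geometric and unconditional. They restrict the search directions or the neighborhoods in which the iterates move. We restrict neither, but use a complexity assumption.

LO itself has long been known to be P-complete [7]. So are approximating its value over the exact feasible set [15,18] and solving packing problems exactly [21]. Those reductions require exponentially small errors, because an error can double at each gate of the simulated circuit. They therefore leave open a running time that is polylogarithmic in both $n$ and $1/\varepsilon$.

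The closest earlier work controls such errors by encoding the computation, in refereed games [8] and in no-signaling proofs [11]. Kalai, Raz and Regev [10] used the latter to prove hardness of approximation for LO under polylogarithmic-space reductions. The programs obtained from these proof systems have quasi-polynomial size. To our knowledge, the reduction below is the first with both polynomial size and inverse polynomial error tolerance.

We borrow local distributions from Sherali and Adams [19], low-degree encodings from Babai et al. [2], and the search for a first difference by fingerprints from communication complexity [16]. Redundant constraints were used for IPM lower bounds in [6]. The new step is to replace induction over the gates by a symmetry argument for two independent searches.

Section 2 describes a circuit by a homogeneous linear system, and Section 3 turns that system into an instance of (2). Section 4 contains the analysis and the consequences for IPMs. Section 5 concludes.

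## 2. A stable linear formulation of a circuit

### 2.1. Reformulation over a finite field

A circuit is a sequence of gates $1,\dots,T$. Each gate $t$ is either a Boolean constant or the NAND of two gates $t_1,t_2<t$. The output is the value of gate $T$. Computing the output is P-complete under log-space reductions [9,13].

By inserting constant gates at the beginning, we may assume that

$$T=d^d\quad\text{for an integer } d\ge2.$$

This increases the size only polynomially. Let $p$ be the least prime with $p\ge10d^3$, and put $\delta=d^2/p$. Since $p\le20d^3\le d^8$ and $\delta\le1/(10d)$, one has

$$p^d\le T^8,\qquad (1+\delta)^d\le1.2,\qquad (1-\delta)^d\ge0.9. \tag{3}$$

For $w\in\mathbb F_p^T$, the *gate equation* of a NAND gate is $w_t=1-w_{t_1}w_{t_2}$. For a constant gate, it says that $w_t$ equals the constant. These equations have a unique solution $w^*$, the vector of true gate values.

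Place the gates from left to right at the leaves of the complete $d$-ary tree of height $d$. A node $u$ of height $\ell\ge1$ has children $u0,\dots,u(d-1)$, listed from left to right.

A *seed* is a pair $(\alpha,\beta)\in\mathbb F_p^d\times\mathbb F_p^d$. For each seed we define linear forms on $\mathbb F_p^T$. At a leaf put $H_t(w)=w_t$. At a node $u$ of height $\ell\ge1$ put

$$H_u=\sum_{j=0}^{d-1}\alpha_\ell^{\,j}H_{uj},\qquad G_{uj}=\sum_{i=0}^{j-1}\beta_\ell^{\,i}H_{ui}\quad(0\le j<d), \tag{4}$$

with $0^0=1$ and $G_{u0}=0$. Thus $H_u$ is a fingerprint of the gates below $u$, and it depends on the seed only through $\alpha_1,\dots,\alpha_\ell$. The form $G_{uj}$ is a fingerprint of the left siblings of $uj$.

### 2.2. The new linear system

A *block* is a list of linear forms of one of three kinds.

- For each gate $t$, the *gate block* $B_t$ consists of $w_t$ and, for a NAND gate, also $w_{t_1}$ and $w_{t_2}$.
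- For each internal node $u$ and each $\alpha$, the *family block* consists of $H_{u0},\dots,H_{u(d-1)}$.
- For each leaf $t$ and each seed, the *path block* consists of $H_u$ and $G_u$ for all non-root nodes $u$ on the path from the root to $t$, including $t$.

Let $S$ be a set of at most ten blocks. Write $S(w)$ for the list of values of its forms at $w$, and put $V_S=\{S(w):w\in\mathbb F_p^T\}$. We introduce a real variable $\xi(S,\nu)$ for each such $S$ and each $\nu\in V_S$. The empty set contributes one variable, denoted by $\xi_0$.

The first group of equations makes the marginals consistent:

$$\xi(S,\nu)-\sum_{\nu'\in V_{S'}:\ \nu'|_S=\nu}\xi(S',\nu')=0\qquad(S\subsetneq S',\ |S'|\le10,\ \nu\in V_S). \tag{5}$$

The second group is

$$\xi(\{B_t\},\nu)=0. \tag{6}$$

We impose (6) whenever $\nu$ violates the equation of gate $t$, and also whenever $t=T$ and $\nu$ gives $w_T$ a value other than $1$.

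We write (5) and (6) together as

$$M\xi=0,\qquad M\in\{0,\pm1\}^{N_2\times N_1}.$$

The definition of $M$ does not use $w^*$.

## 3. Generic reduction to a centered LO problem

Let $k$ be a positive integer. We use nonnegative variables $x=(\xi,r^+,r^-,h)$, with $r^\pm\in R^{N_2}$ and $h\in R^{k^2}$, and the equations

$$\begin{aligned}
&M\xi+r^+=Me+e,\\
&-M\xi+r^-=-Me+e,\\
&h_i-h_1=0\qquad(2\le i\le k^2),\\
&\xi_0+h_1+\dots+h_k=k+1.
\end{aligned} \tag{7}$$

This system has the form $Ax=Ae$, where $A$ has entries in $\{0,\pm1\}$. The columns of $r^+,r^-,h$ form a nonsingular square matrix, so $A$ has full row rank.

In the following procedure, $\eta\in(0,1/2)$ is fixed and $C$ is the absolute constant of Theorem 4.6.

---

**Reduction from circuit evaluation to LO**

**Input:** a circuit with $T=d^d$ gates.

**begin**

1. Form the matrix $M$ of (5) and (6).
2. Set $N:=N_1+2N_2$ and $\Gamma:=(C+2)T^2N^2$.
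3. Set $k:=\Gamma^{\lceil1/\eta\rceil}$, $g:=\Gamma k$ and $n:=N+k^2$.
4. Output $g$ and the matrix $A$ of (7).

**end**

---

## 4. Complexity analysis

We first show that small residuals in $M\xi=0$ cannot conceal the output of the circuit. We then bound $\operatorname{val}(A)$ and derive the hardness results.

### 4.1. Basic results on the linear system

**Lemma 4.1.** *The matrix $M$ has size $T^{O(1)}$. For fixed $\eta$, the reduction runs in logarithmic space.*

**Proof.** There are at most $3Tp^{2d}$ blocks, and each has at most $2d$ forms. By (3), a block and a list of its values can be named with $O(\log T)$ bits. The same is therefore true of a row or a column of $M$.

The coefficient of $w_t$ in a form (4) is either zero or a product of at most $d$ powers of seed coordinates. It can be computed in logarithmic space.

A list $\nu$ belongs to $V_S$ exactly when it satisfies every linear relation among the forms in $S$. There are at most $p^{20d}$ candidate relations, and each can be tested one coefficient at a time. Hence the rows and columns of $M$ can be enumerated, and its entries computed, in logarithmic space. The integers $\Gamma,k,g,n$ are polynomially bounded, so the same holds for $A$. □

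**Lemma 4.2.** *If the circuit outputs $1$, there is a $0/1$ vector $\xi^*$ with $M\xi^*=0$ and $\xi^*_0=1$.*

**Proof.** Set $\xi^*(S,\nu)=1$ if $\nu=S(w^*)$, and $\xi^*(S,\nu)=0$ otherwise. □

Until the end of Section 4.2, fix an arbitrary vector $\xi\ge0$ and put

$$\rho=\|M\xi\|_1.$$

In this part, the notation $O(\cdot)$ hides only absolute constants.

An *event* is a function $f:\mathbb F_p^T\to\{0,1\}$. We write $[\,\cdot\,]$ for the indicator of a condition. An event is *determined by* $S$ if $f(w)$ depends only on $S(w)$. It may then be regarded as a function on $V_S$, and we put

$$\Lambda_S(f)=\sum_{\nu\in V_S}f(\nu)\,\xi(S,\nu).$$

For each event $f$ that is determined by some set of at most five blocks, fix one such set $S_f$ and define

$$\Lambda(f)=\Lambda_{S_f}(f)\ge0.$$

The number $\Lambda(f)$ depends only on the function $f$, and not on the expression used for it. Although $\Lambda$ need not come from a measure on $\mathbb F_p^T$, it nearly respects every inequality that involves only five blocks.

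**Lemma 4.3.** *Let $S$ be a set of at most five blocks.*

*(i) If $S$ determines the event $f$, then $|\Lambda(f)-\Lambda_S(f)|\le2\rho$.*

*(ii) If $S$ determines all the events $f_i$, and the real numbers $c_i$ satisfy $\sum_ic_if_i(w)\ge0$ for every $w$, then*

$$\sum_ic_i\Lambda(f_i)\ge-2\rho\sum_i|c_i|.$$

**Proof.** The set $S'=S\cup S_f$ has at most ten blocks. The difference $\Lambda_S(f)-\Lambda_{S'}(f)$ is a sum, possibly empty, of residuals of distinct equations (5). Its absolute value is therefore at most $\rho$. The same holds with $S_f$ in place of $S$, which proves (i).

For (ii), every $\nu\in V_S$ is attained by some $w$, so $\sum_ic_if_i(\nu)\ge0$. Since $\xi\ge0$, this gives $\sum_ic_i\Lambda_S(f_i)\ge0$. Now apply (i). □

Let $\phi_t$ be the event that $w$ violates the equation of gate $t$. By (6) and Lemma 4.3(i),

$$\Lambda(\phi_t)\le3\rho,\qquad \Lambda([w_T\ne1])\le3\rho. \tag{8}$$

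### 4.2. Properties of the fingerprints

Put $z=w-w^*$, and call gate $t$ *wrong* if $z_t\ne0$. By linearity, the values of a block at $w$ determine its values at $z$.

For each seed, define events $\omega_u$ by

$$\omega_{\rm root}=1,\qquad \omega_{uj}=\omega_u\,[H_{uj}(z)\ne0]\,[G_{uj}(z)=0]. \tag{9}$$

For a leaf $t$, the event $\omega_t$ says that the fingerprints point to $t$ as the first wrong gate. We shall use three facts that follow directly from (4) and (9).

- If $\omega_t=1$ at a leaf $t$, then $z_t\ne0$.
- The event $\omega_u$ is determined by one path block. If $u$ has height $\ell\ge1$, this event does not depend on $\beta_\ell$.
- That path block and the family block of $u$ together determine $\omega_{uj}$, simultaneously for all $j$ and all values of $\beta_\ell$.

We write $\mathbb E$ for the average over all seeds. In the next two lemmas, $\chi$ is a fixed event that does not depend on the seed being averaged. The first lemma says that the search points, on average, to little more than one gate.

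**Lemma 4.4.** *If $\chi$ is determined by at most two blocks, then*

$$\mathbb E\sum_{t=1}^T\Lambda(\chi\omega_t)\le1.2\,\Lambda(\chi)+O(T\rho).$$

**Proof.** Let $u$ have height $\ell\ge1$, and fix all seed coordinates except $\beta_\ell$. We claim that, for every $w$,

$$\frac1p\sum_{\beta_\ell\in\mathbb F_p}\ \sum_{j=0}^{d-1}\omega_{uj}\le(1+\delta)\,\omega_u. \tag{10}$$

If all the values $H_{uj}(z)$ vanish, the left-hand side is zero. Otherwise let $j_0$ be the least index with $H_{uj_0}(z)\ne0$. The indices $j<j_0$ contribute zero, and $j_0$ contributes $\omega_u$. For $j>j_0$, the value $G_{uj}(z)$ is a nonzero polynomial in $\beta_\ell$ of degree less than $d$. Each such index contributes at most $(d/p)\,\omega_u$. This proves (10).

Multiply (10) by $\chi$. All resulting events are determined by one common set of at most four blocks: those of $\chi$, a path block through $u$, and the family block of $u$. The absolute values of the coefficients sum to $O(d)$. Thus Lemma 4.3(ii) transfers the inequality to $\Lambda$ with error $O(d\rho)$.

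Let $Y_\ell=\mathbb E\sum_u\Lambda(\chi\omega_u)$, where $u$ runs over the $d^{d-\ell}$ nodes of height $\ell$. Summing over these nodes and averaging over the remaining seed coordinates gives

$$Y_{\ell-1}\le(1+\delta)Y_\ell+O(d^{\,d-\ell+1}\rho).$$

Since $Y_d=\Lambda(\chi)$ and $\sum_{\ell=1}^dd^{\,d-\ell+1}\le2T$, the bound on $Y_0$ follows from (3). □

The second lemma says that, if gate $a$ is wrong, the search usually points to a gate no later than $a$.

**Lemma 4.5.** *If $\chi$ is determined by at most two blocks and $\chi\le[z_a\ne0]$ for some gate $a$, then*

$$\mathbb E\sum_{t\le a}\Lambda(\chi\omega_t)\ge0.9\,\Lambda(\chi)-O(T\rho).$$

**Proof.** Let $a_\ell$ be the ancestor of $a$ at height $\ell$, so that $a_0=a$ and $a_d$ is the root. Define

$$\pi_\ell=\prod_{i=0}^{\ell}[H_{a_i}(z)\ne0]\quad(0\le\ell<d),\qquad \pi=\pi_{d-1}.$$

Each $\pi_\ell$ is determined by a path block, and $\chi\pi_0=\chi$.

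Let $1\le\ell<d$, and fix all seed coordinates except $\alpha_\ell$. Neither $\pi_{\ell-1}$ nor the forms in the family block of $a_\ell$ depend on $\alpha_\ell$. If $\pi_{\ell-1}=1$, then $H_{a_\ell}(z)$ is a nonzero polynomial in $\alpha_\ell$ of degree less than $d$. Hence, for every $w$,

$$\frac1p\sum_{\alpha_\ell\in\mathbb F_p}\chi\pi_\ell\ge(1-\delta)\,\chi\pi_{\ell-1}.$$

All these events are determined by the blocks of $\chi$, one path block for $\pi_{\ell-1}$, and one family block of $a_\ell$. We apply Lemma 4.3(ii), average over the other seed coordinates, and iterate over $\ell$. By (3), this yields

$$\mathbb E\,\Lambda(\chi\pi)\ge0.9\,\Lambda(\chi)-O(d\rho). \tag{11}$$

Now fix the whole seed. Let $U_\ell$ consist of $a_\ell$ and all nodes of height $\ell$ to its left. For $1\le\ell\le d$ and $u\in U_\ell$, we claim that

$$\chi\pi\omega_u\le\sum_{j:\ uj\in U_{\ell-1}}\chi\pi\omega_{uj}. \tag{12}$$

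Suppose that the left-hand side is $1$. If $u=a_\ell$, then $\pi=1$ shows that the child $a_{\ell-1}$ has a nonzero fingerprint at $z$. If $u\ne a_\ell$, then $u$ is not the root, and $\omega_u=1$ gives $H_u(z)\ne0$. In that case some child has a nonzero fingerprint, and all children of $u$ lie in $U_{\ell-1}$.

In both cases, the first child $uj$ with $H_{uj}(z)\ne0$ exists and lies in $U_{\ell-1}$. It satisfies $G_{uj}(z)=0$, so $\omega_{uj}=1$. This proves (12).

The events in (12) are determined by at most five blocks: two for $\chi$, one for $\pi$, one for $\omega_u$, and the family block of $u$. Lemma 4.3(ii) therefore applies, with error $O(d\rho)$ at each of at most $(T-1)/(d-1)$ internal nodes. Summing from the root down to $U_0=\{1,\dots,a\}$, we obtain

$$\Lambda(\chi\pi)\le\sum_{t\le a}\Lambda(\chi\pi\omega_t)+O(T\rho)\le\sum_{t\le a}\Lambda(\chi\omega_t)+O(T\rho).$$

The last step applies Lemma 4.3(ii) to $\chi\pi\omega_t\le\chi\omega_t$. Averaging over the seed and using (11) completes the proof. □

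We now run two independent searches. If the gate found by one search is wrong and obeys its equation, then one of its inputs is wrong. The other search then usually finds a strictly earlier gate. By symmetry, this cannot happen much more than half of the time.

**Theorem 4.6.** *There is an absolute integer constant $C\ge1$ with the following property. If the circuit outputs $0$, then every $\xi\ge0$ satisfies*

$$\xi_0\le C\,T^2\,\|M\xi\|_1.$$

**Proof.** Let $\omega_t$ and $\omega'_t$ be the events (9) for two independent seeds, with averages $\mathbb E$ and $\mathbb E'$. Put

$$\Omega=\mathbb E\sum_t\Lambda(\omega_t),\qquad W_{tt'}=\mathbb E\,\mathbb E'\,\Lambda(\omega_t\omega'_{t'})\ge0.$$

Exchanging the seeds shows that $W_{tt'}=W_{t't}$. Apply Lemma 4.4 to the second seed, with $\chi=\omega_t$. Summing over $t$ and averaging over the first seed gives

$$2\sum_t\sum_{t'<t}W_{tt'}\le\sum_{t,t'}W_{tt'}\le1.2\,\Omega+O(T^2\rho). \tag{13}$$

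Next fix the first seed and a NAND gate $t$. The events

$$\chi_1=\omega_t\,[z_{t_1}\ne0],\qquad \chi_2=\omega_t\,[z_{t_1}=0]\,[z_{t_2}\ne0]$$

are determined by one path block and $B_t$. If both inputs are correct and the gate equation holds, then $z_t=0$ and so $\omega_t=0$. Therefore

$$\chi_1+\chi_2\le\omega_t\le\chi_1+\chi_2+\phi_t. \tag{14}$$

It follows that

$$\begin{aligned}
\mathbb E'\sum_{t'<t}\Lambda(\omega_t\omega'_{t'})
&\ge\mathbb E'\sum_{t'<t}\bigl(\Lambda(\chi_1\omega'_{t'})+\Lambda(\chi_2\omega'_{t'})\bigr)-O(T\rho)\\
&\ge0.9\bigl(\Lambda(\chi_1)+\Lambda(\chi_2)\bigr)-O(T\rho)\\
&\ge0.9\,\Lambda(\omega_t)-O(T\rho).
\end{aligned} \tag{15}$$

The first line uses Lemma 4.3(ii) and the left inequality of (14), multiplied by $\omega'_{t'}$. The second uses $\Lambda\ge0$ and Lemma 4.5 with $a=t_1<t$ and $a=t_2<t$. The third uses the right inequality of (14), Lemma 4.3(ii) and (8).

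For a constant gate, $\omega_t\le\phi_t$, so $\Lambda(\omega_t)=O(\rho)$. The final bound in (15) then holds because the left-hand side is nonnegative.

Sum this bound over all gates, average over the first seed, and compare with (13). The result is

$$1.8\,\Omega\le1.2\,\Omega+O(T^2\rho),$$

and hence $\Omega=O(T^2\rho)$. Lemma 4.5, with $a=T$ and $\chi=[z_T\ne0]$, together with Lemma 4.3(ii) for $\chi\omega_t\le\omega_t$, now gives

$$0.9\,\Lambda([z_T\ne0])\le\Omega+O(T\rho)=O(T^2\rho).$$

Since $w_T^*=0$, every $w$ satisfies $1\le[z_T\ne0]+[w_T\ne1]$. By Lemma 4.3 and (8),

$$\xi_0=\Lambda_\emptyset(1)\le\Lambda([z_T\ne0])+\Lambda([w_T\ne1])+O(\rho)=O(T^2\rho).$$

This proves the theorem. □

### 4.3. Fixing the parameters

The $k^2$ equal variables $h_i$ in (7) carry almost all of the initial gap. They can all be brought to zero by raising $\xi_0$ by only $k$. This balance produces the exponent $1/2$.

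**Lemma 4.7.** *The output of the reduction satisfies $g\ge2$ and $4g\le n^{1/2+\eta}$. If the circuit outputs $1$, then $\operatorname{val}(A)\le g$. If it outputs $0$, then $\operatorname{val}(A)\ge n-g$.*

**Proof.** We have $4\le\Gamma\le k^\eta$ and $k^2\le n$. Hence $g\ge2$ and

$$4g\le\Gamma^2k\le k^{1+2\eta}\le n^{1/2+\eta}.$$

Suppose that the output is $1$, and take $\xi^*$ from Lemma 4.2. Then

$$\xi=e+k\xi^*,\qquad r^+=r^-=e,\qquad h=0$$

is a nonnegative solution of (7). Its objective value is at most $N+kN\le g$.

Suppose that the output is $0$, and consider any nonnegative solution of (7). The first two lines give $\|M\xi-Me\|_\infty\le1$. Thus

$$\|M\xi\|_1\le N_2(N_1+1)\le N^2,$$

and Theorem 4.6 gives $\xi_0\le CT^2N^2$. The last two lines of (7) give $h_i=1-(\xi_0-1)/k$ for every $i$. Consequently

$$e^Tx\ge k^2h_1\ge k^2-k\xi_0\ge n-N-kCT^2N^2\ge n-g,$$

which completes the proof. □

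The other side of the threshold is attained by the direction of Zhang and Xu. The computation is the standard one for a short step from a center.

**Lemma 4.8.** *Let $n\ge2$ and $\theta=1/\lceil\sqrt n\rceil$. For an instance (2), the full step (1) from $(e,0,e)$ with $\mu=(1-\theta)^2$ gives a feasible triple with gap $(1-\theta)n$. For integer $A$, this triple is computable in $\mathsf{NC}$.*

**Proof.** Here $v=e/(1-\theta)$, so the last equation of (1) becomes $\triangle x+\triangle s=-\theta e$. The vectors $\triangle x$ and $\triangle s$ are orthogonal, and hence each has norm at most $\theta\sqrt n\le1$. The new triple is therefore feasible, and its gap is $n-\theta n$.

Moreover, $\triangle y=\theta(AA^T)^{-1}Ae$. The last assertion follows because nonsingular integer matrices can be inverted in $\mathsf{NC}$ [4]. □

### 4.4. Complexity bounds

**Theorem 4.9.** *Fix $\eta\in(0,1/2)$. For instances (2) in which $A$ has full row rank and entries in $\{0,\pm1\}$, each of the following tasks is P-hard under log-space reductions.*

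*(i) Decide whether $\operatorname{val}(A)\le n^{1/2+\eta}$ or $\operatorname{val}(A)\ge n-n^{1/2+\eta}$, given that exactly one of these holds.*

*(ii) Find a feasible triple $(x,y,s)$ with $x^Ts\le(1-n^{-1/2+\eta})\,n$.*

**Proof.** The two alternatives in (i) are disjoint for all sufficiently large $n$. Part (i) thus follows from Lemmas 4.1 and 4.7.

For (ii), let $(x,y,s)$ be such a triple for the matrix produced by the reduction. Then $x^Ts\le n-4g$. If the circuit outputs $1$, weak duality gives $b^Ty\le g$. If it outputs $0$, then

$$b^Ty=e^Tx-x^Ts\ge(n-g)-(n-4g)=3g.$$

Comparing $b^Ty$ with $2g$ therefore evaluates the circuit. Since $g\ge2$, it is enough to know $b^Ty$ within an additive error of $1$. □

As LO is solvable in polynomial time, problem (i) is P-complete.

To state the consequences for IPMs, consider any method that produces feasible triples $(x^j,y^j,s^j)$ for (2), starting from $(e,0,e)$. We call it *parallelizable* if, for matrices with entries in $\{0,\pm1\}$, the value $b^Ty^j$ can be computed within an additive error of $1$ by uniform Boolean circuits of size $(nj)^{O(1)}$ and depth $j\,(\log nj)^{O(1)}$.

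This holds whenever the state of the method is kept on polynomially many bits and one iteration is computable in $\mathsf{NC}$. For example, an iteration may solve polylogarithmically many linear systems, form higher-order corrections, change weights, and choose the best of polynomially many step sizes.

**Corollary 4.10.** *Consider a parallelizable method on the instances of Theorem 4.9.*

*(i) Fix $\eta\in(0,1/2)$. If the method always reaches a gap of at most $(1-n^{-1/2+\eta})n$ within $(\log n)^{O(1)}$ iterations, then $\mathsf P=\mathsf{NC}$.*

*(ii) Fix $\eta\in(0,1/2)$ and $\tau>0$. If the method always reaches $\sigma(x,s;1-\theta)\le\tau$, for some $\theta\in[n^{-1/2+\eta},1)$, within $(\log n)^{O(1)}$ iterations, then $\mathsf P=\mathsf{NC}$.*

*(iii) There is an absolute constant $c_0$ with the following property. If the method always halves the initial gap within $O(n^\gamma)$ iterations, for a fixed rational $\gamma>0$, then circuits with $T$ gates can be evaluated by uniform circuits of polynomial size and depth $T^{c_0\gamma}(\log T)^{O(1)}$.*

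**Proof.** For (i), apply the reduction, run the prescribed number of iterations, and take the largest approximate value of $b^Ty^j$. It is at most $g+1$ if the circuit outputs $1$, and at least $3g-1$ otherwise. Log-space computations belong to $\mathsf{NC}$, so the circuit is evaluated in $\mathsf{NC}$. Only the behavior of the method for large $n$ matters here.

For (ii), the proximity bound gives $\|v\|\le\sqrt n+\tau$. Hence, for all sufficiently large $n$,

$$x^Ts\le(1-\theta)(\sqrt n+\tau)^2\le n-n^{1/2+\eta}+2\tau\sqrt n+\tau^2\le n-n^{1/2+\eta/2}.$$

Now apply (i) with $\eta/2$.

For (iii), use the reduction with $\eta=1/4$. Then $n=O(T^{c_0})$ for an absolute constant $c_0$. Also $n/2\le n-n^{3/4}$, since $n\ge16$. The argument for (i) gives the stated depth. □

In particular, a parallelizable method with iteration bound $(\log n)^{O(1)}\log(n\mu^0/\varepsilon)$ would imply $\mathsf P=\mathsf{NC}$. A bound $n^{o(1)}\log(n\mu^0/\varepsilon)$ would give every problem in $\mathsf P$ circuits of polynomial size whose depth is an arbitrarily small power of the input length.

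The corollary does not exclude a small number of iterations that are themselves sequential computations. The recent algorithm of [23], for instance, uses $O(\log(n/\varepsilon))$ iterations, each of which solves a nonlinear fixed-point equation.

Theorem 4.6 also applies to problems that are stated without a central path.

**Corollary 4.11.** *For every fixed $\eta>0$, the following tasks are P-hard under log-space reductions.*

*(i) Approximate the value of a zero-sum game with a rational $q\times q$ payoff matrix, with entries in $[-1,1]$, within an additive error of $q^{-\eta}$.*

*(ii) Approximate $\max\{e^Tx:Dx\le e,\ x\ge0\}$, where $D$ is a rational $q\times q$ matrix with entries in $[1,3]$, within a factor of $1+q^{-\eta}$.*

**Proof.** Let $Q$ consist of the rows of $M$, the rows of $-M$, and the coefficient row of the linear form $e^T\xi/N-\xi_0$. The value of this game is

$$\lambda=\min_{\xi\ge0,\ e^T\xi=1}\ \max_i\,(Q\xi)_i\ge0.$$

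If the circuit outputs $1$, the strategy $\xi^*/e^T\xi^*$ shows that $\lambda=0$. If it outputs $0$, an optimal strategy satisfies $\|M\xi\|_1\le N\lambda$. By Theorem 4.6,

$$1/N\le\lambda+\xi_0\le(1+CT^2N)\lambda,$$

so $\lambda\ge1/\Gamma$.

Repeat rows and columns until $Q$ is square of order $q=(10\Gamma)^{\lceil1/\eta\rceil}$. The value is unchanged and $q^{-\eta}\le1/(10\Gamma)$. This proves (i).

For (ii), take $D=Q+2ee^T$. The optimal value is $1/(2+\lambda)$. The two cases differ by a factor of at least $1+1/(2\Gamma)$, which exceeds $(1+q^{-\eta})^2$. □

Luby and Nisan [14] approximate packing problems within a factor of $1+\varepsilon$ in parallel time polynomial in $\log q$ and $1/\varepsilon$. By Corollary 4.11, no algorithm with polynomially many processors can replace $1/\varepsilon$ by $\log(1/\varepsilon)$ in that statement, unless $\mathsf P=\mathsf{NC}$.

## 5. Conclusions

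From a $\mu$-center, a fraction of order $n^{-1/2}$ of the duality gap can be removed by one full-Newton step, while removing a fraction $n^{-1/2+\eta}$ is P-hard. Unless $\mathsf P=\mathsf{NC}$, the exponent in the barrier update parameter of [22] is therefore optimal among parallelizable feasible methods that guarantee a fixed update from every center.

For the total number of iterations we obtain only the small conditional exponent of Corollary 4.10(iii). A method might make slow progress at first and compensate for it later. The best exponent for a whole run is not determined here.
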